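\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Admissibility of state-delayed systems\\ as a function of the delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how infinite-time admissibility of $B$ in $\dot z(t)=Az(t-\tau)+Bu(t)$ depends on the constant delay $\tau$. The operators $A$ and $B$ are bounded, and $A$ need not be diagonal. On arbitrary complex Banach spaces and for $1\le p\le\infty$, the $L^p$-admissibility constant is a non-decreasing function of $\tau$. The reason is that the fundamental solution for a shorter positive delay is an average of the one for a longer delay. The supremum of the admissible delays equals the supremum of the radii $\rho$ such that $B$ is admissible, uniformly in $|w|\le\rho$, for the undelayed semigroups generated by $Ae^{wA}$. For Hilbert spaces and $p=2$ we give a necessary and sufficient condition with the exact constant. In that case the controllability Gramian is, on the interval of admissible delays, the sum of a power series in $\tau$ with positive semidefinite coefficients.
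\end{abstract}

\section{Introduction}

We consider the state-delayed control system
\begin{equation}\label{eq:system}
\left\{\begin{array}{ll}
\dot z(t)=Az(t-\tau)+Bu(t), & t>0,\\
z(t)=0, & -\tau\le t\le0,
\end{array}\right.
\end{equation}
where $X$ and $U$ are complex Banach spaces, $A\in\mathcal L(X)$, $B\in\mathcal L(U,X)$ and $\tau\ge0$ is a constant delay. The operator $B$ is infinite-time $L^p$-admissible if $\sup_t\norm{z(t)}\le K\norm{u}_{L^p}$ for some $K$ and all inputs $u$. We fix $A$ and $B$ and ask which delays are admissible and how the best constant $K$ depends on the delay. In particular, can admissibility be lost when the delay is made \emph{shorter}?

Without delay, admissibility of diagonal systems is characterised by a Carleson measure condition \cite{HR,Weiss}; see \cite{JP,TW} for the general theory. For delayed systems the problem was taken up in \cite{ZP}, in the semigroup setting of \cite{BP}. Partington and Zawiski \cite{PZ} studied \eqref{eq:system} with a scalar input and a diagonal $A$ whose eigenvalues lie in
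\begin{equation}\label{eq:Lambda}
\Lambda_\tau:=\Big\{\lambda\in\CC\setminus\{0\}:\ \tau|\lambda|<|\Arg\lambda|-\frac\pi2\Big\},
\qquad \Arg\lambda\in(-\pi,\pi].
\end{equation}
For $\tau>0$ this assumption makes $A$ and $B$ bounded, as they are here. They obtained a sufficient condition for $L^2$-admissibility by summing estimates for the components. Kapica, Partington and Zawiski \cite{KPZ} evaluated the integral for one component exactly and extended the analysis to retarded diagonal systems. Both papers keep the delay fixed.

Dependence on the delay has been studied in finite dimensions. The exponential decay rate is not monotone in $\tau$, and a delay can improve it \cite{MK}. On the other hand, if $-A$ is the Laplacian of an undirected graph, the $H^2$ norm increases with $\tau$ \cite[Theorem 3.4]{GSSM}. That proof uses orthogonal diagonalisation. For a general operator neither this method nor the inclusion $\Lambda_\tau\subset\Lambda_\sigma$ for $\sigma\le\tau$ settles our question, since admissibility is not determined by the spectrum.

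We prove three results. By Theorem~\ref{thm:monotone} the best constant is non-decreasing in $\tau$, for all $p$ and all bounded $A$ and $B$. Hence the admissible delays, if there are any, form an interval containing $0$. Theorem~\ref{thm:disc} identifies the length of this interval in terms of the undelayed generators $Ae^{wA}$, $w\in\CC$. For Hilbert spaces and $p=2$, Theorem~\ref{thm:gramian} expresses the best constant through the undelayed system, and shows that the controllability Gramian is an absolutely monotone function of $\tau$ on that interval.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the results and their proofs. The examples in Section~\ref{sec:examples} include the reciprocal systems discussed in \cite{PZ}. We conclude in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1\le p\le\infty$ and $1/p+1/q=1$. We write $\norm{\cdot}_q$ for the norm of a scalar or vector-valued $L^q(0,\infty)$ space and $\hat f$ for the Laplace transform. If $U$ is a Hilbert space and $f\in L^2(0,\infty;U)$, then by the Paley--Wiener theorem $\hat f(\varepsilon+i\,\cdot)$ converges in $L^2(\RR;U)$ as $\varepsilon\downarrow0$. The limit, written $\hat f(i\,\cdot)$, satisfies $\norm f_2^2=\frac1{2\pi}\int_\RR\norm{\hat f(i\omega)}^2\,d\omega$.

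\subsection{The delayed equation}

The method of steps gives the fundamental solution of \eqref{eq:system} as the delayed exponential
\begin{equation}\label{eq:E}
E_\tau(A,t):=\sum_{n=0}^\infty\frac{(t-n\tau)_+^n}{n!}A^n,\qquad t\ge0,
\end{equation}
where the term with $n=0$ is $I$. Thus $z(t)=\int_0^tE_\tau(A,t-r)Bu(r)\,dr$ and $E_0(A,t)=e^{tA}$. The series is dominated by that of $e^{t\norm A}$, so its sum is jointly continuous in $(\tau,t)$. For $\re s>\norm A$ its Laplace transform is $(s-e^{-s\tau}A)^{-1}$. For $c>0$ we have
\begin{equation}\label{eq:scaling}
E_{c\tau}(A,ct)=E_\tau(cA,t).
\end{equation}

We use the following result from \cite[Proposition 3.5]{PZ} and \cite[Proposition 18]{KPZ}.

\begin{prop}\label{prop:Lambda}
Let $\tau>0$ and $\lambda\in\CC$. All zeros of $s-\lambda e^{-s\tau}$ have negative real part if and only if $\lambda\in\Lambda_\tau$.
\end{prop}

By the classical stability theory \cite{BC}, $E_\tau(\lambda,\cdot)$ therefore decays exponentially for $\lambda\in\Lambda_\tau$. The same holds for a matrix whose eigenvalues lie in $\Lambda_\tau$. If $\lambda\notin\Lambda_\tau$, then $E_\tau(\lambda,\cdot)\notin L^2(0,\infty)$, because its Laplace transform has a pole in the closed right half-plane.

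\subsection{The admissibility constants}

\begin{defn}
The \emph{admissibility constant} $K_p(\tau)=K_p(\tau;A)\in[0,\infty]$ is the supremum of $\norm{z(t)}$ over all $t\ge0$ and all solutions of \eqref{eq:system} with $\norm u_p\le1$. We call $B$ \emph{(infinite-time) $L^p$-admissible for the delay $\tau$} if $K_p(\tau)<\infty$. The \emph{admissibility margin} is
\[
\tau_p:=\sup\{\tau\ge0:K_p(\tau)<\infty\},\qquad \sup\emptyset:=0.
\]
\end{defn}

In \cite{PZ,KPZ} the state also includes the history segment, and so lies in $X\times L^2(-\tau,0;X)$. The supremum over $t$ of its norm is between $\sup_t\norm{z(t)}$ and $\sqrt{1+\tau}\sup_t\norm{z(t)}$. The two notions of admissibility therefore agree. Our constants and Gramians always refer to $z(t)$.

It is convenient to work with the dual system. Put $G:=A^*$, $C:=B^*$ and
\begin{equation}\label{eq:y}
y_\tau(t):=CE_\tau(G,t)x,\qquad x\in X^*.
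\end{equation}
On a bounded interval, the $L^q$ norm of a continuous $U^*$-valued function can be computed by pairing with $U$-valued step functions. Hence
\begin{equation}\label{eq:duality}
K_p(\tau)=\sup_{\norm x\le1}\norm{y_\tau}_q.
\end{equation}
In Hilbert spaces we use Hilbert adjoints and take $x\in X$. Pointwise continuity in $\tau$, together with Fatou's lemma if $q<\infty$, gives
\begin{equation}\label{eq:lsc}
\norm{y_\tau}_q\le\liminf_{j\to\infty}\norm{y_{\sigma_j}}_q\qquad\text{whenever }\sigma_j\to\tau.
\end{equation}

Our first theorem also covers the retarded equation
\begin{equation}\label{eq:retarded}
\dot z(t)=az(t)+Az(t-\tau)+Bu(t)
\end{equation}
with a scalar $a$. Its fundamental solution is $\sum_n\varphi^a_{n,\tau}(t)A^n$, where
\[
\varphi^a_{n,\tau}(t):=e^{a(t-n\tau)}\frac{(t-n\tau)_+^n}{n!}.
\]
We denote the corresponding objects by $K_p^a(\tau)$ and $y_\tau^a$. They satisfy \eqref{eq:duality} and \eqref{eq:lsc} as well.

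\section{Comparison of systems with different delays}\label{sec:main}

\subsection{Analysis of the scalar equation}

We begin with a positive operator that shortens the delay in all the functions $\varphi^a_{n,\tau}$ at once. It yields a subordination formula in the spirit of those for Volterra equations in \cite[Chapter 4]{Pruss}. We construct it directly.

\begin{prop}\label{prop:averaging}
Let $a\in\RR$, $0<\sigma\le\tau$ and $a\tau<1$, and put
\begin{equation}\label{eq:gamma}
\gamma:=\max\Big\{1,\frac{1-a\tau}{1-a\sigma}\Big\}.
\end{equation}
There are positive measures $P(t,\cdot)$ on $[0,\tau t/\sigma]$, $t\ge0$, such that $Pf(t):=\int f(r)\,P(t,dr)$ maps $C[0,\infty)$ into itself and
\begin{itemize}
\item[(i)] $P\varphi^a_{n,\tau}=\varphi^a_{n,\sigma}$ for every $n\ge0$;
\item[(ii)] $P1\le\gamma$, and $P1=1$ if $a=0$;
\item[(iii)] $\int_0^\infty Pf\le\int_0^\infty f$ for every continuous $f\ge0$.
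\end{itemize}
\end{prop}

\begin{proof}
\begin{itemize}
\item[1.] For $0\le\theta\le\theta_1:=\log(\tau/\sigma)$ let $\rho=\rho(\theta):=\tau e^{-\theta}$ and $\beta=\beta(\theta):=1-a\rho>0$. Fix $\ell>0$ and define bounded operators on $C[0,\ell]$ by
\[
\Gamma_\theta f(\xi):=\beta\int_0^\xi(1+v)e^{-\beta(\xi-v)}f(v)\,dv-\xi f(\xi).
\]
They are norm continuous in $\theta$. Let $V(\theta,\theta')$, $\theta\ge\theta'$, be the evolution family of $\partial_\theta f=\Gamma_\theta f$. Since $\Gamma_\theta+\ell I$ is a positive operator, the Picard series for $e^{\ell(\theta-\theta')}V(\theta,\theta')$ shows that $V(\theta,\theta')$ is positive. These operators commute with restriction to a shorter interval $[0,\ell']$, so they act on $C[0,\infty)$. Set
\[
Pf(t):=\big(V(\theta_1,0)[f(\tau\,\cdot)]\big)(t/\sigma).
\]
This is a positive functional of the restriction of $f$ to $[0,\tau t/\sigma]$. The Riesz representation theorem provides the measure $P(t,\cdot)$.

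\item[2.] Differentiation verifies the identity
\[
\int_0^\xi(1+v)e^v(v-n)_+^n\,dv=e^\xi(\xi-n)_+^{n+1}.
\]
Let $f_\theta(\xi):=\varphi^a_{n,\rho}(\rho\xi)=\rho^ne^{a\rho(\xi-n)}(\xi-n)_+^n/n!$. As $\beta+a\rho=1$, the identity gives
\[
\Gamma_\theta f_\theta=\big(\beta(\xi-n)-\xi\big)f_\theta=-\big(n+a\rho(\xi-n)\big)f_\theta=\partial_\theta f_\theta.
\]
Hence $V(\theta_1,0)f_0=f_{\theta_1}$, which is (i).

\item[3.] Integration by parts gives $\Gamma_\theta1=(1-1/\beta)(1-e^{-\beta\xi})$. This vanishes if $a=0$, so then $P1=1$. In general let $m(\theta):=1$ if $a\ge0$, and $m(\theta):=\beta(0)/\beta(\theta)$ if $a<0$. In the first case $\Gamma_\theta1\le0$. In the second case $\beta>1$ and $\beta'=1-\beta$, so $m'=(1-1/\beta)m$. In both cases $m'-m\Gamma_\theta1\ge0$ and $m(0)=1$. Variation of constants and positivity yield $V(\theta_1,0)1\le m(\theta_1)=\gamma$, which is (ii).

\item[4.] For $f\ge0$, Fubini's theorem gives
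\[
\int_0^\ell\Gamma_\theta f\le\int_0^\ell(1+v)f(v)\,dv-\int_0^\ell\xi f(\xi)\,d\xi=\int_0^\ell f.
\]
By Gronwall's inequality $\int_0^\ell V(\theta_1,0)f\le(\tau/\sigma)\int_0^\ell f$. After the changes of variable in the definition of $P$, this reads $\int_0^{\sigma\ell}Pf\le\int_0^{\tau\ell}f$. Letting $\ell\to\infty$ proves (iii).\qedhere
\end{itemize}
\end{proof}

For the Hilbert space theory we need a second scalar result. Let $D:=t\frac d{dt}+\frac12$. For a smooth function $y$ on $(0,\infty)$ and $N\ge0$ define
\begin{equation}\label{eq:L}
L_{2N}\,y:=D^Ny^{(N)},\qquad L_{2N+1}\,y:=D^N\big(t^{1/2}y^{(N+1)}\big).
\end{equation}
We write $e_\lambda(t):=e^{\lambda t}$. The first equality below follows from the standard boundary value problem for delay Lyapunov functions \cite{KM,JVM}. For $\lambda=\mu$ it is \cite[Corollary 20]{KPZ}. What we need is the second equality, which expands the kernel into positive definite kernels.

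\begin{prop}\label{prop:kernel}
Let $\sigma>0$, $\lambda,\mu\in\Lambda_\sigma$ and $\kappa^2=\lambda\bar\mu$. Then, with inner products in $L^2(0,\infty)$,
\begin{equation}\label{eq:kernel}
\inner{E_\sigma(\lambda,\cdot),E_\sigma(\mu,\cdot)}
=\frac{-\cos(\sigma\kappa)}{\lambda+\bar\mu+2\kappa\sin(\sigma\kappa)}
=\sum_{n=0}^\infty\frac{(2\sigma)^n}{n!}\inner{L_ne_\lambda,L_ne_\mu},
\end{equation}
and the series converges absolutely.
\end{prop}

\begin{proof}
\begin{itemize}
\item[1.] Write $\lambda=-e^\alpha$ and $\nu:=\bar\mu=-e^\beta$ with $|\im\alpha|,|\im\beta|<\pi/2$. The sign of $\kappa$ is immaterial, so we take $\kappa=e^{(\alpha+\beta)/2}$. Put $\theta:=(\alpha-\beta)/2$ and $b:=\sigma\kappa$. Then $\lambda+\nu=-2\kappa\cosh\theta$, and \eqref{eq:Lambda} gives
\begin{equation}\label{eq:radius}
|b|\le\frac\sigma2(|\lambda|+|\mu|)<\frac\pi2-\frac{|\im\alpha|+|\im\beta|}2\le\frac\pi2-|\im\theta|.
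\end{equation}

\item[2.] The operator $D$ acts as $\partial_\alpha$ on both $e^{\alpha/2}e_\lambda$ and $\lambda t^{1/2}e_\lambda$. Moreover,
\[
\int_0^\infty\kappa\,e_\lambda e_\nu\,dt=\tfrac12\sech\theta,\qquad
\int_0^\infty\lambda\nu\,t\,e_\lambda e_\nu\,dt=\tfrac14\tanh'\theta.
\]
On functions of $\theta$ we have $\partial_\alpha\partial_\beta=-\frac14\partial_\theta^2$. Differentiating under the integral sign, we obtain
\[
(2\sigma)^n\inner{L_ne_\lambda,L_ne_\mu}=
\begin{cases}
\dfrac{(ib)^n}{2\kappa}\sech^{(n)}\theta,& n\text{ even},\\[2ex]
\dfrac{(ib)^n}{2i\kappa}\tanh^{(n)}\theta,& n\text{ odd}.
\end{cases}
\]
By \eqref{eq:radius}, $\cosh$ has no zero in the closed disc with centre $\theta$ and radius $|b|$. By Taylor's theorem the series in \eqref{eq:kernel} converges absolutely to
\[
\frac{\sech(\theta+ib)+\sech(\theta-ib)}{4\kappa}+\frac{\tanh(\theta+ib)-\tanh(\theta-ib)}{4i\kappa}
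=\frac{\cos b}{2\kappa(\cosh\theta-\sin b)}.
\]
Here we used $\cosh(\theta+ib)\cosh(\theta-ib)=\cosh^2\theta-\sin^2b\ne0$. This proves the second equality and shows that the denominator in \eqref{eq:kernel} is non-zero.

\item[3.] Extend $f:=E_\sigma(\lambda,\cdot)$ and $g:=E_\sigma(\nu,\cdot)$ by zero to negative times. Both decay exponentially. For $0\le r\le\sigma$ let
\[
\phi(r):=\int_0^\infty f(t+r)g(t)\,dt,\qquad\psi(r):=\int_0^\infty f(t)g(t+\sigma-r)\,dt.
\]
The inner product to be computed is $J:=\phi(0)=\psi(\sigma)$. The delay equations give $\phi'=\lambda\psi$ and $\psi'=-\nu\phi$. Therefore
\[
\phi(\sigma)=J\cos b+\frac\lambda\kappa\psi(0)\sin b,\qquad
\psi(0)\cos b=J\Big(1+\frac\nu\kappa\sin b\Big).
\]
Also $-1=\int_0^\infty(fg)'=\lambda\psi(0)+\nu\phi(\sigma)$. Multiplying by $\cos b$ and substituting, we get $-\cos b=J(\lambda+\nu+2\kappa\sin b)$, which is the first equality.\qedhere
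\end{itemize}
\end{proof}

\subsection{Analysis of the whole system in Banach spaces}

The measures in Proposition~\ref{prop:averaging} do not depend on $A$. This lets us pass to the whole system without diagonalising it.

\begin{thm}\label{thm:monotone}
Let $X,U$ be complex Banach spaces, $A\in\mathcal L(X)$, $B\in\mathcal L(U,X)$, $1\le p\le\infty$ and $0\le\sigma\le\tau$.
\begin{itemize}
\item[(i)] If $\sigma>0$, there are probability measures $P(t,\cdot)$, depending only on $\sigma,\tau$ and $t$, such that
\[
E_\sigma(A,t)=\int_{[0,\tau t/\sigma]}E_\tau(A,r)\,P(t,dr),\qquad t\ge0.
\]
\item[(ii)] For every $x\in X^*$ we have $\norm{y_\sigma}_q\le\norm{y_\tau}_q$. Consequently $K_p(\sigma)\le K_p(\tau)$.
\item[(iii)] For the retarded equation \eqref{eq:retarded} with $a\in\RR$ and $a\tau<1$ we have $K_p^a(\sigma)\le\gamma^{1/p}K_p^a(\tau)$, where $\gamma$ is given by \eqref{eq:gamma}.
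\end{itemize}
\end{thm}

\begin{proof}
Let $\sigma>0$. On bounded intervals the series for the fundamental solutions are finite sums. Proposition~\ref{prop:averaging} therefore gives (i), and more generally $y_\sigma^a(t)=\int y_\tau^a(r)\,P(t,dr)$. For $q<\infty$, H\"older's inequality yields
\[
\norm{y^a_\sigma(t)}^q\le\gamma^{q-1}\int\norm{y^a_\tau(r)}^q\,P(t,dr).
\]
Integrating and using Proposition~\ref{prop:averaging}(iii), we get $\norm{y^a_\sigma}_q\le\gamma^{1/p}\norm{y^a_\tau}_q$. For $q=\infty$ the same bound follows from $P1\le\gamma$. It extends to $\sigma=0$ by \eqref{eq:lsc}. Now \eqref{eq:duality} gives (iii), and (ii) is the case $a=0$.
\end{proof}

\begin{rem}\label{rem:sharp}
Let $X=U=\CC$ and $B=1$. For $a<0$ and $A=|a|-\varepsilon$, the substitution $\omega=\varepsilon v$ near the origin shows that
\[
K_2^a(\tau)^2=\frac1{2\pi}\int_\RR\frac{d\omega}{|i\omega-a-Ae^{-i\omega\tau}|^2}\sim\frac1{2\varepsilon(1-a\tau)}\qquad(\varepsilon\downarrow0).
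\]
So the factor in (iii) is optimal for $p=2$. For non-real $a$ a shorter delay can destroy admissibility. Take $a=2\pi i$ and $A=-1$. For the delay $1$ the fundamental solution is $e^{at}E_1(-1,t)$, which decays exponentially. For the delay $\frac12$ it is $e^{at}E_{1/2}(1,t)$, which is unbounded.
\end{rem}

From now on $a=0$, and we turn to the margin $\tau_p$. As $w$ ranges over $|w|\le\tau$, the argument of $\lambda e^{w\lambda}$ ranges over an interval with centre $\Arg\lambda$ and half-length $\tau|\lambda|$. Hence
\[
\Lambda_\tau=\{\lambda\in\CC:\ \re(\lambda e^{w\lambda})<0\text{ for all }|w|\le\tau\}.
\]
This suggests comparing $K_p(\tau)$ with the undelayed quantity
\[
M_p(\tau):=\sup_{|w|\le\tau}K_p(0;Ae^{wA})=\sup_{|w|\le\tau}\ \sup_{\norm x\le1}\big\|t\mapsto C\exp(tGe^{wG})x\big\|_q.
\]
We first recover functions of $G$ from $\hat y_1$. The map $\omega\mapsto-\omega\cot\omega$ is an increasing real-analytic diffeomorphism of $(\frac\pi2,\pi)$ onto $(0,\infty)$. Denote its inverse by $\varepsilon\mapsto\omega_\varepsilon$.

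\begin{prop}\label{prop:inversion}
Suppose that $y_1\in L^q(0,\infty;U^*)$. For every entire function $g$ and every $\varepsilon>0$,
\begin{equation}\label{eq:inversion}
Cg(G)x=\frac1{2\pi i}\int_{\varepsilon-i\omega_\varepsilon}^{\varepsilon+i\omega_\varepsilon}g(se^s)(1+s)\hat y_1(s)\,ds.
\end{equation}
\end{prop}

\begin{proof}
We have $\Arg(\varepsilon+i\omega_\varepsilon)=\pi-\omega_\varepsilon$. So, as $s$ runs along the segment, $\zeta=se^s$ traces a closed curve whose argument increases from $-\pi$ to $\pi$. If $\varepsilon>\norm A$, this curve lies in $|\zeta|>\norm G$ and $(1+s)\hat y_1(s)\,ds=C(\zeta-G)^{-1}x\,d\zeta$. In this case \eqref{eq:inversion} is the Cauchy formula for $g(G)$. The integrand is analytic for $\re s>0$, so the integral is a real-analytic function of $\varepsilon\in(0,\infty)$. It is therefore constant.
\end{proof}

\begin{thm}\label{thm:disc}
Let $X,U$ be complex Banach spaces, $A\in\mathcal L(X)$, $B\in\mathcal L(U,X)$, $1\le p\le\infty$ and $0<\sigma<\tau$. There is a finite constant $c(\sigma/\tau)$, depending only on $\sigma/\tau$, such that
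\begin{equation}\label{eq:disc}
M_p(\sigma)\le c(\sigma/\tau)\,K_p(\tau),\qquad K_p(\sigma)\le\frac{\tau e^{\sigma\norm A}}{\tau-\sigma}\,M_p(\tau).
\end{equation}
In particular $\tau_p=\sup\{\rho\ge0:M_p(\rho)<\infty\}$.
\end{thm}

The kernel estimate in steps 1 and 2 below is of the kind used for maximum-norm stability of difference schemes \cite{Thomee}.

\begin{proof}
\begin{itemize}
\item[1.] For the first inequality we may assume, by \eqref{eq:scaling}, that $\tau=1$ and $K_p(1)<\infty$. Let $|w|\le\sigma<1$. The positive constants $c_1,c_2$ depend only on $\sigma$ and may change from line to line. Put $\psi(s):=se^s\exp(wse^s)$, so that $\psi(0)=0$ and $\psi'(0)=1$. With $\zeta=i\omega e^{i\omega}$ we have
\[
\re\psi(i\omega)=-\omega\,e^{\re(w\zeta)}\sin\big(\omega+\im(w\zeta)\big),\qquad|w\zeta|\le\sigma|\omega|.
\]
Choose $\varepsilon_0>0$ with $(1+\sigma)\omega_{\varepsilon_0}<\pi$. For $|\omega|\le\omega_{\varepsilon_0}$ the argument of the sine has the sign of $\omega$, and its modulus is between $(1-\sigma)|\omega|$ and $(1+\sigma)\omega_{\varepsilon_0}$. Thus
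\begin{equation}\label{eq:parabola}
\re\psi(i\omega)\le-c_2\omega^2,\qquad|\omega|\le\omega_{\varepsilon_0}.
\end{equation}

\item[2.] For $t\ge0$ let $T:=1+t$ and $\varepsilon:=\varepsilon_0/T$. Apply Proposition~\ref{prop:inversion} with $g(\zeta)=\exp(t\zeta e^{w\zeta})$. By Fubini's theorem,
\[
C\exp(tGe^{wG})x=\int_0^\infty k(t,r)y_1(r)\,dr,\qquad
k(t,r):=\frac1{2\pi i}\int_{\varepsilon-i\omega_\varepsilon}^{\varepsilon+i\omega_\varepsilon}e^{(t-r)s}m(s)\,ds,
\]
where $m(s):=(1+s)e^{t(\psi(s)-s)}$. For $s=\varepsilon+i\omega$ on the segment we have $|\psi(s)-\psi(i\omega)|\le c_1/T$, $|\psi'(s)-1|\le c_1(|\omega|+1/T)$ and $|\psi''(s)|\le c_1$. Together with \eqref{eq:parabola} this gives
\[
|m^{(j)}(s)|\le c_1T^{j/2}e^{-c_2T\omega^2},\qquad j=0,1,2.
\]
Also $|e^{(t-r)s}|\le c_1e^{-\varepsilon r}$. If $|t-r|\le T^{1/2}$, we estimate the integral directly by $c_1T^{-1/2}$. Otherwise we integrate by parts twice, and use $\omega_\varepsilon>\pi/2$ in the boundary terms. In both cases
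\[
|k(t,r)|\le\frac{c_1T^{1/2}}{T+(t-r)^2}+c_1e^{-c_2T}e^{-\varepsilon_0r/T}.
\]

\item[3.] The integral of this bound over $r$ is bounded uniformly in $t$. The integral of its second term over $t$ is bounded uniformly in $r$. For the first term, the substitution $T=v^2$ gives
\[
\int_0^\infty\frac{T^{1/2}\,dt}{T+(t-r)^2}=\int_1^\infty\frac{2\,dv}{1+\big(v-\frac{1+r}v\big)^2}\le2\pi,
\]
because $v-(1+r)/v$ has derivative at least $1$. By Schur's test, $k$ defines an operator of norm at most $c_1$ on every $L^q(0,\infty;U^*)$. This proves the first inequality.

\item[4.] For the second inequality let $\tau$ be arbitrary again, and suppose that $M:=M_p(\tau)<\infty$. Expand
\[
C\exp(tGe^{wG})=\sum_{N=0}^\infty w^NH_N(t).
\]
Cauchy's formula on $|w|=\tau$ and Minkowski's inequality give
\begin{equation}\label{eq:HN}
\norm{H_N(\cdot)x}_q\le M\tau^{-N}\norm x,\qquad x\in X^*.
\end{equation}
The same formula gives $\norm{H_N(t)}\le\norm C\tau^{-N}e^{s_0t}$ with $s_0:=\norm Ae^{\tau\norm A}$. Hence
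\[
C(s-Ge^{wG})^{-1}=\sum_{N=0}^\infty w^N\hat H_N(s),\qquad s>s_0,\ |w|<\tau.
\]

\item[5.] We now let $w$ depend on $s$. For $s>s_0$ take $w:=-\sigma e^{-\sigma s}$ and $Z:=e^{-\sigma s}G$. Then $Ge^{wG}=Ze^{\sigma(s-Z)}$, and so
\[
s-Ge^{wG}=R(s)(s-Z),\qquad R(s):=I-Z\int_0^\sigma e^{r(s-Z)}\,dr.
\]
Expanding $e^{-rZ}$, we find
\[
R(s)=I-\sum_{j=1}^\infty G^j\int_0^\sigma\frac{(-r)^{j-1}}{(j-1)!}e^{-s(j\sigma-r)}\,dr=\sum_{j=0}^\infty\hat\nu_j(s)G^j,
\]
where $\nu_j$ is a real measure on $[0,\infty)$ of total variation $\sigma^j/j!$. Consequently
\[
\hat y_\sigma(s)=C(s-Z)^{-1}x=C(s-Ge^{wG})^{-1}R(s)x
=\sum_{N,j\ge0}(-\sigma)^Ne^{-N\sigma s}\hat\nu_j(s)\hat H_N(s)G^jx.
\]
The last expression is the Laplace transform of
\[
\sum_{N,j\ge0}(-\sigma)^N\,\delta_{N\sigma}*\nu_j*\big(H_N(\cdot)G^jx\big),
\]
where $\delta_{N\sigma}$ is the unit mass at $N\sigma$. By \eqref{eq:HN} this series converges absolutely in $L^q$, with norm at most $M(1-\sigma/\tau)^{-1}e^{\sigma\norm A}\norm x$. By uniqueness of Laplace transforms its sum is $y_\sigma$. This proves the second inequality. The formula for $\tau_p$ follows from the two inequalities.\qedhere
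\end{itemize}
\end{proof}

\subsection{Analysis of the whole system in Hilbert spaces}

In this subsection $X$ and $U$ are Hilbert spaces and $p=2$. We compute the energy of $y_\sigma$ from the undelayed function $y_0(t)=B^*e^{tA^*}x$. No stability is assumed, and in particular $0$ may belong to the spectrum of $A$.

\begin{prop}\label{prop:plancherel}
Let $\tau>0$ and $x\in X$, and suppose that $y_\tau\in L^2(0,\infty;U)$. Then
\begin{equation}\label{eq:plancherel}
\norm{y_\sigma}_2^2=\sum_{n=0}^\infty\frac{(2\sigma)^n}{n!}\norm{L_ny_0}_2^2,\qquad0\le\sigma\le\tau.
\end{equation}
\end{prop}

\begin{proof}
\begin{itemize}
\item[1.] We have $\norm{L_n[y(c\,\cdot)]}_2^2=c^{n-1}\norm{L_ny}_2^2$, so by \eqref{eq:scaling} we may take $\tau=1$. Fix $0<\sigma<1$. By Theorem~\ref{thm:monotone}, $y_\sigma\in L^2$. Let $\Omega:=(-\frac\pi2,\frac\pi2)$ and
\[
\zeta=\zeta(\omega):=i\omega e^{i\omega},\qquad h(\omega):=\frac{1+i\omega}{2\pi}\,\hat y_1(i\omega),\qquad\omega\in\Omega.
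\]
Then $h\in L^2(\Omega;U)$. For $f\in L^1(\Omega;U)$ and $\rho\ge0$ put
\[
Y_\rho f(t):=\int_\Omega E_\rho(\zeta(\omega),t)f(\omega)\,d\omega.
\]
Letting $\varepsilon\downarrow0$ in \eqref{eq:inversion}, with $g=E_\rho(\cdot,t)$, gives $Y_\rho h=y_\rho$. Since $\zeta$ is bounded, we also have
\begin{equation}\label{eq:LY}
L_nY_0f(t)=\int_\Omega(L_ne_{\zeta(\omega)})(t)f(\omega)\,d\omega,\qquad t>0.
\end{equation}

\item[2.] Let $\mathcal H$ be the Hilbert space of sequences $(g_n)_{n\ge0}$ in $L^2(0,\infty;U)$ with squared norm $\sum_n\frac{(2\sigma)^n}{n!}\norm{g_n}_2^2$. Write $\mathbf Ly:=(L_ny)_{n\ge0}$. For $\omega\in\Omega\setminus\{0\}$ the point $\zeta(\omega)$ lies in $\Lambda_\sigma$, and Proposition~\ref{prop:kernel} gives
\[
\norm{E_\sigma(\zeta,\cdot)}_2^2=\frac{\cos\sigma\omega}{2\omega(\sin\omega-\sin\sigma\omega)}\le\frac{c_\sigma}{\omega^2}.
\]
The same proposition shows that the vectors $E_\sigma(\zeta(\omega),\cdot)f(\omega)$ in $L^2(0,\infty;U)$ have the same mutual inner products as the vectors $\mathbf L(e_{\zeta(\omega)}f(\omega))$ in $\mathcal H$. If $f/\omega\in L^1(\Omega;U)$, both families are Bochner integrable over $\Omega$. Their integrals then have equal norms, that is,
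\begin{equation}\label{eq:isometry}
\norm{Y_\sigma f}_2=\norm{\mathbf LY_0f}_{\mathcal H}\qquad\text{if }f/\omega\in L^1(\Omega;U).
\end{equation}

\item[3.] For $0<\delta\le\frac14$ let $h_\delta:=\zeta h/(\zeta-\delta)$. On $\Omega$ we have $\re\zeta\le0$, so $|\zeta-\delta|^2\ge\omega^2+\delta^2$. Hence $h_\delta/\omega\in L^1$, and $h_\delta\to h$ in $L^1$ as $\delta\downarrow0$. We claim that the $L^2$ function
\[
d_\delta:=y_\sigma-Y_\sigma h_\delta=Y_\sigma\Big(\frac{\delta h}{\delta-\zeta}\Big)
\]
tends to zero in $L^2$. For large $\re s$ the Laplace transform of $Y_\sigma f$ is $\int_\Omega(s-\zeta e^{-\sigma s})^{-1}f\,d\omega$. Therefore
\[
(s-\delta e^{-\sigma s})\hat d_\delta(s)=\delta F_\delta-\delta e^{-\sigma s}\hat y_\sigma(s),\qquad
F_\delta:=\int_\Omega\frac{h}{\delta-\zeta}\,d\omega.
\]
This identity extends to the right half-plane and to the boundary traces. For all real $\omega$,
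\[
|i\omega-\delta e^{-i\sigma\omega}|^2=\omega^2+\delta^2+2\delta\omega\sin\sigma\omega\ge\tfrac12(\omega^2+\delta^2).
\]
The Paley--Wiener theorem now gives
\[
\norm{d_\delta}_2\le\delta^{1/2}\norm{F_\delta}+\Big(\frac1\pi\int_\RR\frac{\delta^2}{\omega^2+\delta^2}\norm{\hat y_\sigma(i\omega)}^2\,d\omega\Big)^{1/2}.
\]
The second term tends to zero by dominated convergence. So does the first, since for every $\eta\in(0,1)$ the Cauchy--Schwarz inequality gives
\[
\delta^{1/2}\norm{F_\delta}\le\sqrt\pi\,\norm h_{L^2(-\eta,\eta)}+\delta^{1/2}\eta^{-1}\norm h_{L^1(\Omega)}.
\]

\item[4.] Apply \eqref{eq:isometry} to $h_\delta-h_{\delta'}$. By step 3, $\mathbf LY_0h_\delta$ converges in $\mathcal H$ as $\delta\downarrow0$. By \eqref{eq:LY} its components converge pointwise to those of $\mathbf Ly_0$, so the limit is $\mathbf Ly_0$. Passing to the limit in \eqref{eq:isometry} with $f=h_\delta$ proves \eqref{eq:plancherel} for $0<\sigma<1$.

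The case $\sigma=0$ is trivial. As $\sigma\uparrow1$ we have $\norm{y_\sigma}_2\to\norm{y_1}_2$, by Theorem~\ref{thm:monotone} and \eqref{eq:lsc}. Monotone convergence of the series gives the case $\sigma=1$.\qedhere
\end{itemize}
\end{proof}

When $K_2(\tau)<\infty$, the \emph{controllability Gramian} $Q(\tau)\in\mathcal L(X)$ is defined by $\inner{Q(\tau)x,x}=\norm{y_\tau}_2^2$. Thus, in the weak sense,
\[
Q(\tau)=\int_0^\infty E_\tau(A,t)BB^*E_\tau(A,t)^*\,dt,\qquad\norm{Q(\tau)}=K_2(\tau)^2.
\]

\begin{thm}\label{thm:gramian}
Let $X,U$ be Hilbert spaces, $A\in\mathcal L(X)$, $B\in\mathcal L(U,X)$ and $\tau>0$. With $L_n$ as in \eqref{eq:L}, put
\[
q_n(x):=\frac{2^n}{n!}\int_0^\infty\big\|L_n\big(B^*e^{tA^*}x\big)\big\|^2\,dt\in[0,\infty].
\]
Then
\begin{equation}\label{eq:exact}
K_2(\tau)^2=\sup_{\norm x\le1}\ \sum_{n=0}^\infty\tau^nq_n(x),
\end{equation}
so $B$ is $L^2$-admissible for the delay $\tau$ if and only if the right-hand side is finite. In that case $q_n(x)=\inner{Q_nx,x}$ with bounded operators $Q_n\ge0$, and
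\begin{equation}\label{eq:series}
Q(\sigma)=\sum_{n=0}^\infty\sigma^nQ_n,\qquad0\le\sigma\le\tau.
\end{equation}
The series converges in norm for $\sigma<\tau$ and strongly for $\sigma=\tau$, and its radius of convergence is $\tau_2$. In particular, all derivatives of $Q$ on $[0,\tau_2)$ are positive semidefinite.
\end{thm}

\begin{proof}
\begin{itemize}
\item[1.] If $K_2(\tau)<\infty$, then \eqref{eq:exact} follows from Proposition~\ref{prop:plancherel}. Suppose conversely that the right-hand side of \eqref{eq:exact} equals $S^2<\infty$. Since $(2N)!\le4^NN!^2$, we have
\[
\frac1{N!}\norm{L_{2N}y_0}_2\le S\tau^{-N}\norm x.
\]
From $L_{2N}y_0(t)=\sum_j(j+\frac12)^N\frac{t^j}{j!}CG^{N+j}x$ we obtain, pointwise in $t$,
\[
\sum_{N=0}^\infty\frac{w^N}{N!}L_{2N}y_0(t)=C\exp(tGe^{wG})e^{wG/2}x.
\]
Replacing $x$ by $e^{-wG/2}x$ shows that $M_2(\rho)\le Se^{\rho\norm A/2}(1-\rho/\tau)^{-1}$ for $\rho<\tau$. By Theorem~\ref{thm:disc}, $K_2(\sigma)<\infty$ for all $\sigma<\tau$. Proposition~\ref{prop:plancherel} improves this to $K_2(\sigma)\le S$, and \eqref{eq:lsc} gives $K_2(\tau)\le S$. This proves \eqref{eq:exact} in all cases.

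\item[2.] Let $K_2(\tau)<\infty$. Each $q_n$ is then a non-negative quadratic form bounded by $K_2(\tau)^2\tau^{-n}$, which defines $Q_n$. Proposition~\ref{prop:plancherel} gives \eqref{eq:series} in the weak sense. The bound on $\norm{Q_n}$ gives norm convergence for $\sigma<\tau$, and monotonicity of the partial sums gives strong convergence for $\sigma=\tau$. As this applies to every admissible delay, the radius of convergence is at least $\tau_2$. By \eqref{eq:exact} every delay smaller than the radius is admissible, so the radius equals $\tau_2$.\qedhere
\end{itemize}
\end{proof}

\begin{rem}
Let $A$, $B$ and $C_0$ be matrices. The squared $H^2$ norm of $C_0(s-e^{-s\tau}A)^{-1}B$ is the sum of $\norm{y_\tau}_2^2$ as $x$ runs over the columns of $C_0^*$. By Theorem~\ref{thm:monotone} and Proposition~\ref{prop:plancherel}, the delays for which it is finite form an interval, on which it is given by a power series with non-negative coefficients. It is strictly increasing there unless it vanishes, since $L_1y_0=0$ and $y_0\in L^2$ force $y_0=0$. This extends \cite[Theorem 3.4]{GSSM} to arbitrary matrices, including Laplacians of directed graphs, and to derivatives of all orders.
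\end{rem}

The series in \eqref{eq:exact} can be bounded by solving one operator inequality.

\begin{cor}\label{cor:lyapunov}
In the setting of Theorem~\ref{thm:gramian}, suppose that $\Pi\in\mathcal L(X)$, $\Pi\ge0$ and
\begin{equation}\label{eq:lyapunov}
A\Pi+\Pi A^*+2\tau A\Pi A^*+BB^*\le0.
\end{equation}
Then $B$ is $L^2$-admissible for the delay $\tau$, and $Q(\tau)\le\Pi$.
\end{cor}

\begin{proof}
\begin{itemize}
\item[1.] Define $\mathcal TZ:=AZ+ZA^*+2\tau AZA^*$ on $\mathcal L(X)$. Then
\[
e^{t\mathcal T}Z=\sum_{n=0}^\infty\frac{(2\tau t)^n}{n!}A^ne^{tA}Z(A^ne^{tA})^*,
\]
so $e^{t\mathcal T}$ preserves positivity. By \eqref{eq:lyapunov}, $\int_0^Te^{t\mathcal T}(BB^*)\,dt\le\Pi-e^{T\mathcal T}\Pi\le\Pi$ for all $T>0$. Hence
\begin{equation}\label{eq:euler}
\sum_{n=0}^\infty\frac{(2\tau)^n}{n!}\norm{t^{n/2}y_0^{(n)}}_2^2\le\inner{\Pi x,x}.
\end{equation}

\item[2.] Let $g:=y_0^{(N)}$ and $c:=\frac12$ if $n=2N$. Let $g:=t^{1/2}y_0^{(N+1)}$ and $c:=1$ if $n=2N+1$. Applying \eqref{eq:euler} to $G^Nx$ shows that $g\in L^2$. Moreover,
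\[
L_ny_0=D^Ng,\qquad t^{n/2}y_0^{(n)}=\prod_{j=0}^{N-1}(D-c-j)\,g.
\]
The unitary map $g\mapsto e^{v/2}g(e^v)$ onto $L^2(\RR;U)$, followed by the Fourier transform, turns $D$ into multiplication by $i\xi$. Since $|i\xi|\le|i\xi-c-j|$, we get $\norm{L_ny_0}_2\le\norm{t^{n/2}y_0^{(n)}}_2$. Thus $\sum_n\tau^nq_n(x)\le\inner{\Pi x,x}$, and Theorem~\ref{thm:gramian} applies.\qedhere
\end{itemize}
\end{proof}

\section{Examples}\label{sec:examples}

In all the examples $X$ and $U$ are Hilbert spaces and $p=2$.

\subsection{An infinite chain}

Let $R$ be the right shift on $X=\ell^2$. Take $A=R-I$ and $Bu=(u,0,0,\dots)$, so that $\dot z_k(t)=z_{k-1}(t-\tau)-z_k(t-\tau)$ for $k\ge2$. The operator $A$ has no eigenvectors. We have
\[
A+A^*+AA^*=RR^*-I=-BB^*,
\]
so Corollary~\ref{cor:lyapunov} and Theorem~\ref{thm:monotone} give $K_2(\tau)\le1$ for $0\le\tau\le\frac12$.

If $|\lambda+1|<1$, the vector $x=((1+\lambda)^{k-1})_{k\ge1}$ gives $y_\tau=E_\tau(\lambda,\cdot)$. Admissibility therefore forces this disc to lie in $\Lambda_\tau$. With $\phi:=|\Arg\lambda|-\frac\pi2$, the disc is given by $|\lambda|<2\sin\phi$ and $\Lambda_\tau$ by $|\lambda|<\phi/\tau$. Letting $\phi\downarrow0$ gives $\tau\le\frac12$. So the set of admissible delays is exactly $[0,\frac12]$, and the coefficient $2$ in \eqref{eq:lyapunov} cannot be lowered. The value $\frac12$ is the classical threshold for the growth of disturbances along a line of vehicles \cite{CHM}.

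\subsection{Reciprocal systems}

Let $\mathsf A$ generate a $C_0$-semigroup on $X$, with $0\in\rho(\mathsf A)$. Let $\mathsf B\in\mathcal L(U,X_{-1})$, where $X_{-1}$ is the extrapolation space. The reciprocal system has the bounded operators $A:=\mathsf A^{-1}$ and $B:=\mathsf A^{-1}\mathsf B$. By \cite[Theorem 5]{Curtain}, $\mathsf B$ is infinite-time admissible for $\mathsf A$ if and only if $B$ is infinite-time admissible for $A$.

Partington and Zawiski \cite[Section 5]{PZ} observed that this symmetry fails when a delay is introduced in both systems. It survives if only the reciprocal system is delayed and the delay is below the decay rate of the original semigroup.

\begin{prop}\label{prop:reciprocal}
Suppose that the semigroup generated by $\mathsf A$ has growth bound $-\omega_0<0$, and let $0<\tau<\omega_0$. Then $\mathsf B$ is infinite-time admissible for $\mathsf A$ if and only if $K_2(\tau)<\infty$ for the system
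\[
\dot z(t)=\mathsf A^{-1}z(t-\tau)+\mathsf A^{-1}\mathsf Bu(t).
\]
\end{prop}

\begin{proof}
If $K_2(\tau)<\infty$, then $K_2(0)<\infty$ by Theorem~\ref{thm:monotone}, and Curtain's theorem applies. Conversely, let $\mathsf B$ be admissible for $\mathsf A$. Finite-time admissibility is unchanged by rescaling the semigroup, and $\mathsf A+\tau I$ generates an exponentially stable semigroup. Hence $\mathsf B$ is infinite-time admissible for $\mathsf A+\tau I$. The corresponding Gramian $\Pi\ge0$ satisfies the Lyapunov equation \cite[Section 5.1]{TW}
\[
2\re\inner{\Pi v,(\mathsf A^*+\tau I)v}+\norm{\mathsf B^*v}^2=0,\qquad v\in D(\mathsf A^*).
\]
Taking $v=A^*x$ gives \eqref{eq:lyapunov} with equality, and Corollary~\ref{cor:lyapunov} completes the proof.
\end{proof}

For the heated rod in \cite[Section 4.2]{PZ} we have $\mathsf A=\operatorname{diag}(-k^2)_{k\ge1}$. The first component of the reciprocal system is exponentially stable for $\tau<\frac\pi2$, and the remaining part of $\mathsf A$ has $\omega_0=4$. So here the equivalence holds for all $\tau<\frac\pi2$.

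As an illustration take $U=\CC$ and $\mathsf B=(k^{1/2})_{k\ge1}$. This is admissible by the Carleson criterion \cite{HR,Weiss}, since $\sum_{k^2\le h}k\le h$ for $h>0$. The reciprocal system has $\lambda_k=-k^{-2}$ and $b_k=-k^{-3/2}$, and it is admissible for every $\tau<\frac\pi2$. Summing estimates for the components cannot show this, because
\[
\sum_k|b_k|^2\norm{E_\tau(\lambda_k,\cdot)}_2^2\ge\sum_k\frac{|b_k|^2}{2|\lambda_k|}=\sum_k\frac1{2k}=\infty.
\]

\subsection{A margin smaller than the spectral one}

We adapt the block construction of Zabczyk \cite{Zabczyk}. Let $X=U=\bigoplus_{k\ge1}\CC^k$ and $\mathsf B=I$. Let $\mathsf A=\bigoplus_k\mathsf A_k$ with $\mathsf A_k=(ik-2)I+N_k$, where $N_k$ is the nilpotent Jordan block of size $k$. The semigroup has norm $e^{-t}$, so the reciprocal system has $\tau_2\ge1$ by Proposition~\ref{prop:reciprocal}. The operator $A=B=\bigoplus_kA_k$, $A_k:=\mathsf A_k^{-1}$, is compact. Its eigenvalues $\lambda_k=(ik-2)^{-1}$ all lie in $\Lambda_2$, because $|\Arg\lambda_k|-\frac\pi2=\arcsin(2|\lambda_k|)$.

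Nevertheless $\tau_2=1$. Suppose that $K_2(\tau)<\infty$ for some $\tau\in(1,2)$. Fix $c\in(1,\tau)$ and put $\mu_k:=ik-c$. For large $k$ the equation $se^{\tau s}=1/\mu_k$ has a root
\[
s_k=\mu_k^{-1}-\tau\mu_k^{-2}+O(k^{-3}),\qquad\re s_k=(\tau-c)k^{-2}+O(k^{-3})>0.
\]
Each block is exponentially stable for the delay $\tau$. Testing admissibility on exponential inputs therefore gives
\[
\big\|(s_k-e^{-\tau s_k}A_k)^{-1}A_k\big\|\le K_2(\tau)(2\re s_k)^{-1/2}=O(k).
\]
The matrix on the left equals $e^{\tau s_k}\mu_k\big((c-2)I+N_k\big)^{-1}$, whose norm is at least $k(2-c)^{-k}$. This is a contradiction, since $2-c<1$. By Theorem~\ref{thm:monotone} no delay greater than $1$ is admissible. The example also shows that $\omega_0$ in Proposition~\ref{prop:reciprocal} cannot in general be replaced by a larger number.

\section{Conclusions}\label{sec:conclusions}

For the system \eqref{eq:system} with bounded $A$ and $B$, shortening the delay preserves admissibility and does not increase the constant. The interval of admissible delays can be shorter than the spectrum of $A$ suggests, and its length is determined by the undelayed generators $Ae^{wA}$. Theorem~\ref{thm:disc} does not decide whether the right endpoint is admissible. For Hilbert spaces and $p=2$, formula \eqref{eq:exact} decides this too.

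In Hilbert spaces the inequality $Q(\sigma)\le Q(\tau)$ also has a consequence for controllability. It implies that the infinite-time input map for the delay $\sigma$ is the composition of a contraction with the input map for $\tau$. So, within the admissible range, a value of $z$ that can be reached in infinite time can also be reached with any longer delay, at no greater cost in energy.

The results depend on the form of the equation. By Remark~\ref{rem:sharp}, an additional undelayed term $az(t)$ with non-real $a$ can already destroy monotonicity. Theorem~\ref{thm:monotone}(iii) covers real scalars $a$ with $a\tau<1$. We do not know for which non-scalar undelayed terms, such as the unbounded diagonal ones in \cite{KPZ}, admissibility is inherited by shorter delays.

\end{document}
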